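\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\T}{\top}
\newcommand{\eps}{\epsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\bR}{\overline{\mathcal R}}
\newcommand{\cE}{\mathcal E}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\cG}{\mathcal G}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Early-stopped ReLU networks\\ achieve fast rates at the optimal width}}
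\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji, Li, and Telgarsky proved that gradient descent on a shallow ReLU network, stopped early, approaches the Bayes logistic risk of any classification problem with bounded inputs. For excess risk $\eps$ they use width $\eps^{-8}$ when a good stopping radius is known and width $\eps^{-40/3}$ otherwise, and their rate is at best $n^{-1/2}$. This paper proves a sharper bound for the same network, initialization, and step size. It holds for the last iterate, needs no stopping radius, and has a variance term given by an effective dimension. If a reference model of tangent kernel norm $R$ has excess risk at most $\eps$, then width $\tO(R^8/\eps^4)$ suffices for excess risk $O(\eps)$. For H\"older log-odds, over a range of smoothness exponents, the logistic, calibration, and classification errors all attain their minimax rates. Finally, the width is optimal up to logarithms: below a constant multiple of $R^8/\eps^4$ there are problems on which gradient descent fails at every temperature and every stopping time.
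\end{abstract}

\section{Overview and main result}

With noisy labels, a network must stop training before it fits the sample. Ji, Li, and Telgarsky \cite{jlt} showed that stopping early is enough: plain gradient descent on the inner layer of a shallow ReLU network is then consistent and calibrated, whatever the conditional distribution of the labels. We ask how many samples and how many neurons this takes. There are three contributions.

\begin{enumerate}
\item \textbf{Fast rates on arbitrary distributions.} After $t$ steps, the risk exceeds that of a reference model of norm $R$ by roughly $R^2/t+N_t/n$, where $N_t$ is an effective dimension. The risk of the reference model has coefficient one, no constant is exponential in $R$, and the conditional probabilities may be arbitrarily close to $0$ or $1$. Minimax rates for smooth log-odds follow.

\item \textbf{Smaller width, with no stopping radius.} To match a reference model of excess risk $\eps$, width $\tO(R^8/\eps^4)$ suffices. Here $R$ is an $L_2$ norm, which is never larger than the supremum norm used in \cite{jlt}.

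\item \textbf{A matching lower bound.} Neither exponent in $R^8/\eps^4$ can be lowered for this algorithm. The proof follows the actual nonlinear dynamics.
\end{enumerate}

\subsection{Main result: an oracle inequality for the last iterate}

Let $\mu$ be a Borel probability measure on pairs $(x,y)\in\R^d\times\{\pm1\}$ with $\|x\|\le1$. Write $\mu_x$ for its marginal, $p(x):=\Pr[y=1\mid x]$, and $\sigma^2(x):=p(x)(1-p(x))$. Given an iid sample $((x_k,y_k))_{k=1}^n$, set
\[
\ell(r):=\ln(1+e^{-r}),\qquad \hR(f):=\frac1n\sum_{k=1}^n\ell(y_kf(x_k)),\qquad \cR(f):=\E\,\ell(yf(x)).
\]
Let $\bR$ be the infimum of $\cR$ over measurable functions, and let $\cE(f):=\cR(f)-\bR$ be the excess risk. It controls the other two errors of interest. With the sigmoid $\phi(r):=1/(1+e^{-r})$ and the excess misclassification probability $\cE_{\mathrm z}$, one has \cite[Lemma A.1]{jlt}
\begin{equation}\label{eq:calib}
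\tfrac12\cE_{\mathrm z}(f)^2\le2\int\bigl(\phi(f(x))-p(x)\bigr)^2\,d\mu_x(x)\le\cE(f).
\end{equation}

The network and its training are those of \cite{jlt}. Draw independent uniform signs $(a_j)_{j=1}^m$ and a standard Gaussian matrix $W_0\in\R^{m\times d}$, fix a temperature $\rho>0$, and put
\[
f(x;W):=\frac{\rho}{\sqrt m}\sum_{j=1}^ma_j(w_j^\T x)_+,\qquad W_{i+1}:=W_i-\eta\nabla\hR(W_i).
\]
Here $w_j^\T$ is the $j$th row of $W$, the derivative of $(r)_+$ is taken to be $\1[r\ge0]$, and the risk of a parameter means the risk of its predictor.

Reference models live in the Hilbert space $\mathcal H:=L_2(\mathcal N;\R^d)$, where $\mathcal N$ is the standard Gaussian measure on $\R^d$. Define $\Psi(x)\in\mathcal H$ by $\Psi(x)(v):=x\1[v^\T x\ge0]$, and for $U\in\mathcal H$ let $f(x;U):=\ip{U}{\Psi(x)}$. These are the infinite-width models of \cite{jlt}, but we measure them by the Hilbert norm $\|U\|\le\sup_v\|U(v)\|$. The cost of label noise is measured by the \emph{effective dimension} $N_t:=N_t(\Sigma)$, where
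\[
\Sigma:=\E\bigl[\sigma^2(x)\,\Psi(x)\otimes\Psi(x)\bigr],\qquad N_t(S):=\sum_i\min\{1,t\lambda_i(S)\},
\]
and $\lambda_i(S)$ are the eigenvalues of $S$. The binary entropy of $p$ is at least $2p(1-p)$, so $\E\sigma^2(x)\le\bR/2$. In particular $N_t\le t\bR$ for every distribution.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ for which the following holds. Let $\delta\in(0,1)$, $L:=\ln(enm/\delta)$, and $1\le t\le cn/L^3$. Let $U\in\mathcal H$ be any reference model, let $K:=\cE(U)$ and $R\ge\max\{1,\|U\|\}$, and let $\eps$ be any number with
\begin{equation}\label{eq:eps}
\eps\ \ge\ \frac{R^2}{t}+\frac{N_t+L^3tK}{n}.
\end{equation}
Define $V:=\bR+K+\eps$ and $M:=\min\{\bR,d/n\}+K+\eps$, and suppose that the width and temperature satisfy
\begin{equation}\label{eq:width}
\tau:=\rho+\frac{(t\eps)^{2/3}}{(\rho^2m)^{1/6}}\ \le\ \frac{c\,\eps}{L^2\sqrt{VM}}.
\end{equation}
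Then, with step size $\eta:=4/\rho^2$, with probability at least $1-\delta$,
\[
\cR(W_t)\le\cR(U)+C\eps.
\]
On the same event, this bound holds for every $W_s$ with $s\le t$ and $\hR(W_s)\le\hR(W_t)$.
\end{theorem}

\begin{remark}\label{rem:main}
Below, a tilde hides factors polynomial in $L$.
\begin{enumerate}
\item \textbf{(Three regimes.)} Fix $\eps\le1$ and take $t=\lceil2R^2/\eps\rceil$.
\begin{enumerate}
\item \textbf{(Noisy data, accurate reference model.)} If $K\le\eps$, then $\cE(W_t)=O(\eps)$ with
\[
n=\tO\Bigl(\frac{R^2}{\eps^2}+\frac d\eps\Bigr),\qquad\rho=\widetilde\Theta(\sqrt\eps),\qquad m=\tO\Bigl(\frac{R^8}{\eps^4}\Bigr).
\]
More precisely, $n=\tO((R^2+N_t+d)/\eps)$ is enough. For the same task, \cite[Remark 1.2]{jlt} uses width $\eps^{-8}$ if iterates outside a well-chosen radius are discarded, and $\eps^{-40/3}$ if not. The generalization terms of their theorem in these two cases are $\tO(R\sqrt{d^3/n})$ and $\tO(\sqrt{td^3/n})$.

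\item \textbf{(Noisy data, arbitrary reference model.)} If only $K\le1$, then $n=\tO(R^2/\eps^2)$, $\rho=\widetilde\Theta(\eps)$, and $m=\tO(R^8/\eps^8)$ give $\cR(W_t)\le\cR(U)+O(\eps)$. This is the known-radius guarantee of \cite{jlt}, now without the radius and without any dependence on $d$.

\item \textbf{(Nearly noiseless data.)} If $\cR(U)\le\eps$, then $V$ and $M$ are of order $\eps$, and $n=\tO(R^2/\eps)$, $\rho=\widetilde\Theta(1)$, $m=\tO(R^8)$ suffice. This agrees with the rate and width known for separable data \cite{lei}.
\end{enumerate}

\item \textbf{(Rates faster than $n^{-1/2}$.)} If $K=0$ and $N_t=O(t^{b})$ for some $b\in(0,1]$, then $t\approx n^{1/(1+b)}$ gives excess risk $O(n^{-1/(1+b)})$. Corollary~\ref{cor:minimax} treats log-odds which need not equal any reference model.

\item \textbf{(Consistency.)} With inputs $(x,1)/\sqrt2$, every $\mu$ has reference models with arbitrarily small $K$ \cite[Theorem 1.1]{jlt}. Take $t=\lceil n^{1-\xi}\rceil$ with $\xi\in(0,1)$, $\rho=\ln^{-3}n$, $m=\lceil t^4\ln^{24}n\rceil$, and $\delta=n^{-2}$. For fixed $U$ and $\eps$, the hypotheses hold for large $n$. By the Borel--Cantelli lemma, the last iterate is almost surely consistent.
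\end{enumerate}
\end{remark}

\subsection{Can the network be narrower?}

The two terms of $\tau$ pull the temperature in opposite directions. In regime (a), the first asks for $\rho^2\lesssim\eps$ and the second for $\rho^2m\gtrsim R^8/\eps^3$. A single distribution forces both requirements.

\begin{proposition}\label{prop:lb}
There is an absolute constant $c>0$ such that, for all $R\ge1$, $\eps\in(0,c]$, and $n\ge1/(c\eps)$, there is a distribution in dimension $d\le\eps n/c$ with the following properties.
\begin{enumerate}
\item Some $U\in\mathcal H$ has $\|U\|\le R$ and $\cE(U)=0$.
\item For each $m\le cR^8/\eps^4$, each $\rho>0$, and each $\eta\in(0,4/\rho^2]$, with probability at least $9/10$,
\[
\cE(W_i)>\eps\qquad\text{for all }i\le cR^4\eps^{-3/2}.
\]
If $n\le cR^4\eps^{-5/2}$, then with the same probability this holds for all $i\ge0$.
\end{enumerate}
\end{proposition}

For small $\eps$, the last range of $n$ contains the sample size $\tO(R^2/\eps^2)$. At that sample size, and on this same distribution, Theorem~\ref{thm:main} applied with $\eps/C$ gives excess risk at most $\eps$ at width $\tO(R^8/\eps^4)$. The worst-case width is therefore $\widetilde\Theta(R^8/\eps^4)$.

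\subsection{Related work}

\paragraph{Gradient descent for classification.}
The closest work is \cite{jlt}. From it we take the setting, the sampling of a finite comparator from $U$, and a regret inequality written with the features of the current iterate. The count of changed activations is also standard in the tangent kernel literature \cite{jacot,jt,jlt}. For data separable with margin $\gamma$, Ji and Telgarsky \cite{jt} showed that width $\tO(\gamma^{-8})$ suffices. Lei, Wang, Ying, and Zhou \cite{lei} obtained risk $\tO(1/(n\gamma^2))$ at that width, and Li, Lei, Guo, and Ying \cite{li} extended the rate to deep networks. These fast rates rely on a reference model with vanishing risk, which does not exist when labels are noisy. For noisy labels, optimal logistic rates are known for empirical risk minimizers over networks \cite{zsz}, which leaves training aside.

\paragraph{Least squares.}
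Minimax rates for trained networks are known for the squared loss. They cover Lipschitz targets with shallow ReLU networks \cite{ks}, and source conditions with smooth activations \cite{nm} or deep ReLU networks \cite{zhou}. These analyses compare the network with kernel least squares, whose iterates have a closed form, and they use a symmetric initialization. The linearization step in \cite{zhou}, for example, asks for width of order at least $t^7$, while Corollary~\ref{cor:minimax} uses $\tO(t^4)$.

\paragraph{Linear logistic regression.}
Curvature bounds like the first part of Lemma~\ref{lem:logistic} are due to Bach \cite{bach}. They lead to effective dimension bounds for explicitly regularized estimators \cite{mf}. For early stopping, Wei, Yang, and Wainwright \cite{wyw} treat well-specified kernel models. Wu, Bartlett, Telgarsky, and Yu \cite{wu} treat well-specified Gaussian designs with an oracle stopping time, and ask for a finer account of bias and variance. Buna, Liu, and Rebeschini \cite{buna} obtain minimax classification rates for Gaussian mixtures. Theorem~\ref{thm:main} assumes neither a correct model nor a particular design.

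\paragraph{Lower bounds on width.}
The lower bounds in \cite{jt,munteanu} concern the random features at initialization on separable data, and involve much smaller powers of the inverse margin. Proposition~\ref{prop:lb} instead concerns the trained network. It quantifies how large the scale parameter of lazy training \cite{cob} must be.

\subsection{Further notation and technical background}\label{sec:notation}

Let $\Lambda_x(r)$ be the Kullback--Leibler divergence $\mathrm{kl}(p(x),\phi(r))$ between Bernoulli distributions. It satisfies $0\le\Lambda_x(r)\le1+|r|$, $\Lambda_x'=\phi-p(x)$, and $\Lambda_x''=\phi'\le1/4$. Moreover $\cE(f)=\int\Lambda_x(f(x))\,d\mu_x$. Define
\[
\hE(f):=\frac1n\sum_k\Lambda_{x_k}(f(x_k)),\qquad\xi_k:=\1[y_k=1]-p(x_k),\qquad\sigma_k:=\sigma(x_k).
\]
The quantity $\hE$ does not involve the labels. Given the inputs, the $\xi_k$ are independent and centered, with variances $\sigma_k^2$. Direct calculation gives
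\begin{equation}\label{eq:split}
\hR(f)-\hR(g)=\hE(f)-\hE(g)-\frac1n\sum_k\xi_k\bigl(f(x_k)-g(x_k)\bigr).
\end{equation}

Matrices carry the Frobenius norm. We use the coordinates $\theta=\rho(W-W_0)$, writing $\theta_i$ for the iterates and
\[
f_\theta(x):=f(x;W),\qquad\Phi_\theta(x):=\frac1{\sqrt m}\bigl(a_j\1[w_j^\T x\ge0]\,x^\T\bigr)_{j=1}^m\in\R^{m\times d}.
\]
Note that $\|\Phi_\theta(x)\|\le1$. The linearization at $\theta$, evaluated at $z$, is $h^\theta_z(x):=f_\theta(x)+\ip{\Phi_\theta(x)}{z-\theta}$, and $h_z:=h_z^0$. Our comparator is
\[
z_*:=\operatorname*{arg\,min}_zJ(z),\qquad\text{where }J(z):=\hE(h_z)+\|z\|^2/t.
\]
It depends on the inputs and the initialization, but not on the labels.

In Section~\ref{sec:sketch} and Appendix~\ref{app:main}, the lemmas about the network assume the hypotheses of Theorem~\ref{thm:main}. The letter $C$ denotes absolute constants which may change between occurrences and do not depend on $c$. The constant $c\le1$ is chosen last. An event is \emph{likely} if it fails with probability at most $\delta/20$. The proof uses fewer than twenty likely events, and all lemmas are asserted on their intersection. Finally, $\kappa:=2^{-25}$.

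\section{Discussion and proof sketch of Theorem~\ref{thm:main}}\label{sec:sketch}

Identity \eqref{eq:split} writes noisy classification as a noiseless problem, whose loss $\Lambda_x$ is smooth and nonnegative, plus a linear noise term. Each step of the proof treats these two parts separately.

\subsection{Key technical lemmas}

In \cite{jlt}, changing all predictions by $\tau$ costs a factor $e^\tau$ in the risk, and so costs order $\tau$ on noisy data. Near the Bayes predictor the true cost is of order $\tau^2$. The third part of the next lemma interpolates between the two, and is the reason the exponent of $1/\eps$ drops from $8$ to $4$.

\begin{lemma}\label{lem:logistic}
Let $D(r,u):=\Lambda_x(r+u)-\Lambda_x(r)-\Lambda_x'(r)u$, which does not depend on $x$.
\begin{enumerate}
\item $D(r,u)\ge\frac13\phi'(r)\min\{u^2,|u|\}$.
\item $\sigma^2(x)\le4\phi'(r)+2\Lambda_x(r)$.
\item If $|u|\le1$, then $|\Lambda_x(r+u)-\Lambda_x(r)|\le3|u|\sigma(x)\sqrt{\Lambda_x(r)}+3|u|\Lambda_x(r)+4u^2\sigma^2(x)$.
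\end{enumerate}
\end{lemma}

The second tool absorbs the label noise into a small fraction of the growth of $J$.

\begin{lemma}\label{lem:noise}
There is an absolute constant $C_0\ge1$ such that, for all $z\in\R^{m\times d}$,
\[
\frac1n\sum_k\xi_k\bigl(h_z(x_k)-h_{z_*}(x_k)\bigr)\le\kappa\bigl(J(z)-J(z_*)\bigr)+C_0\eps.
\]
\end{lemma}

The difficulty is that $D(r,u)$ grows only linearly for large $u$, so a direct use of Cauchy--Schwarz loses a factor equal to the range of the predictions. We instead apply a regularized inverse covariance to the noise, and show that the resulting predictor is small at every sample point. Linear growth is enough to pay for a small predictor. Sample points with too little curvature have little label noise in total, by the second part of Lemma~\ref{lem:logistic}. They contribute to the term $tK/n$ in \eqref{eq:eps}.

\subsection{Generalization analysis}

We never compare $\hR$ with $\cR$, since on noisy data they typically differ by order $n^{-1/2}$. Lemma~\ref{lem:noise} passes from $\hR$ to $\hE$. The bound of Srebro, Sridharan, and Tewari \cite{sst} for smooth nonnegative losses then passes from $\hE$ to $\cE$.

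The linearization error also needs attention. It is now allowed to be almost as large as $\sqrt\eps$, and it depends on the labels, so it could correlate with the noise. Lemma~\ref{lem:lin} bounds this correlation one neuron at a time. This is the only place where $d$ enters.

\subsection{Gradient descent analysis}

Define the random radius $B$, and the corresponding accuracy $\eps_B$, by
\begin{equation}\label{eq:B}
B^2:=2^{20}\|z_*\|^2+C_0t\eps/\kappa,\qquad\eps_B:=B^2/t.
\end{equation}

\begin{lemma}\label{lem:gd}
All iterates up to time $t$ satisfy $\|\theta_i\|\le B/2$. If $s\le t$ and $\hR(W_s)\le\hR(W_t)$, then
\[
\hE(h_{\theta_s})\le\hE(h_{z_*})+\frac{\|z_*\|^2}{4t}+6\kappa\eps_B.
\]
\end{lemma}

The choice of $z_*$ is what removes the stopping radius. No point in the ball of radius $B$ is much better than $z_*$, so the regret against $z_*$ cannot be very negative, and the regret inequality keeps the iterates in the ball. If $\|z_*\|$ is large, the error terms grow. They are then paid for by the unused part of the penalty $\|z_*\|^2/t$ in $J(z_*)$. The empirical risk of a ReLU network need not decrease at every step, so we reach the last iterate through the suffix averaging argument of Shamir and Zhang \cite{sz}.

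\subsection{Approximation analysis and minimax rates}

Sampling a truncation of $U$ at the rows of $W_0$ shows that $J(z_*)\le K+C\eps$, and Theorem~\ref{thm:main} follows. To obtain explicit rates, it remains to bound $K$, $R$, and $N_t$. Say that $\bar f:\R^d\to\R$ is \emph{$(\beta,H)$-H\"older} if its derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $H$, and those of top order are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$.

\begin{corollary}\label{cor:minimax}
Let $1/2<\beta<(d+1)/2$. Suppose $p=\phi\circ\bar f$ for a $(\beta,H)$-H\"older function $\bar f$, and let $\mu_x$ be any distribution on the unit ball. Train on the inputs $(x,1)/\sqrt2$ with
\[
t=\bigl\lceil n^{\frac{d+1}{2\beta+d}}\bigr\rceil,\qquad\rho=n^{-\frac{\beta}{2\beta+d}}\ln^{-3}n,\qquad m=\lceil t^4\ln^{24}n\rceil,\qquad\eta=4/\rho^2.
\]
There are $C'$ and $n_0$, depending only on $(d,\beta,H)$, such that for $n\ge n_0$, with probability at least $1-1/n$,
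\[
\cE(W_t)\le C'n^{-\frac{2\beta}{2\beta+d}}.
\]
\end{corollary}

By \eqref{eq:calib}, the squared calibration error has the same rate, and $\cE_{\mathrm z}(W_t)=O(n^{-\beta/(2\beta+d)})$. These are the minimax rates for estimating and for classifying with a H\"older conditional probability \cite{stone,yang}. By \eqref{eq:calib} again, the logistic rate is minimax as well. No logarithmic factor is lost.

\section{Discussion and proof sketch of Proposition~\ref{prop:lb}}

The hard distribution has two parts. They use disjoint coordinates, so gradient descent treats them separately.

The first part consists of order $\eps n$ orthogonal points whose labels are fair coins. At each of them the prediction moves monotonically from its initial value, of order $\rho$, toward the empirical log-odds, of order $\sqrt\eps$. If $\rho\gg\sqrt\eps$, a constant fraction of these predictions are always too far from zero. If $\rho$ is smaller, the same is true once training has lasted long enough to overfit.

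The second part consists of three collinear points at spacing $s\approx\eps/R^2$. The log-odds are $\gamma\approx\sqrt\eps$ at the middle point and zero at the other two. Only neurons whose kink lies between the outer points can produce this bump, and at initialization their total contribution is at most of order $s^2\rho\sqrt m$. Training cannot bring in many more. Neurons which are active on all three points move in lockstep, and the loss keeps their common displacement bounded, while inactive neurons do not move at all. Fitting the bump in time therefore requires $s^2\rho\sqrt m\gtrsim\gamma$, that is, $\rho^2m\gtrsim R^8/\eps^3$.

\section{Concluding remarks and open problems}

\paragraph{Smaller classes of problems.}
Proposition~\ref{prop:lb} is a worst-case statement. Its dimension grows with $n$, and its reference model has supremum norm of order $R^2/\sqrt\eps$. We do not know whether the width $\eps^{-4}$ can be reduced when the dimension or the supremum norm is held fixed.

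\paragraph{Other initializations and step sizes.}
The lower bound uses independent initial weights and $\eta\le4/\rho^2$. Pairing neurons so that the initial output vanishes, as in \cite{munteanu}, removes the reason for a small temperature. Proposition~\ref{prop:lb} does not cover that algorithm, or training of both layers.

\paragraph{Other smoothness exponents.}
The condition $\beta>1/2$ comes from $t\le cn/L^3$. The condition $\beta<(d+1)/2$ comes from the bias term $R^2/t$, which does not benefit from additional smoothness. Can either be removed for the logistic loss without assumptions on $\mu_x$?

\begin{thebibliography}{99}\small
\bibitem{bach} F. Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Statist.}, 2010.
\bibitem{bt} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 2008.
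\bibitem{bm} A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. \emph{NeurIPS}, 2019.
\bibitem{buna} A. Buna, S. X. Liu, and P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.
\bibitem{cob} L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{jacot} A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{jlt} Z. Ji, J. D. Li, and M. Telgarsky. Early-stopped neural networks are consistent. \emph{NeurIPS}, 2021. arXiv:2106.05932.
\bibitem{jt} Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem{jtx} Z. Ji, M. Telgarsky, and R. Xian. Neural tangent kernels, transportation mappings, and universal approximation. \emph{ICLR}, 2020.
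\bibitem{kr} T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 2005.
\bibitem{ks} I. Kuzborskij and C. Szepesv\'ari. Learning Lipschitz functions by GD-trained shallow overparameterized ReLU neural networks. arXiv:2212.13848, 2022.
\bibitem{lei} Y. Lei, P. Wang, Y. Ying, and D.-X. Zhou. Optimization and generalization of gradient descent for shallow ReLU networks with minimal width. \emph{JMLR}, 27(34):1--35, 2026.
\bibitem{li} Y. Li, Y. Lei, Z.-C. Guo, and Y. Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. \emph{NeurIPS}, 2025.
\bibitem{mf} U. Marteau-Ferey, D. Ostrovskii, F. Bach, and A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. \emph{COLT}, 2019.
\bibitem{munteanu} A. Munteanu, S. Omlor, Z. Song, and D. P. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. \emph{ICML}, 2022.
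\bibitem{nm} M. Nguyen and N. M\"ucke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. \emph{J. Statist. Plann. Inference}, 2024.
\bibitem{ongie} G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. \emph{ICLR}, 2020.
\bibitem{sz} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem{sst} N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\bibitem{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 1982.
\bibitem{wyw} Y. Wei, F. Yang, and M. J. Wainwright. Early stopping for kernel boosting algorithms: a general analysis with localized complexities. \emph{NeurIPS}, 2017.
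\bibitem{wu} J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. \emph{ICML}, 2025.
\bibitem{yang} Y. Yang. Minimax nonparametric classification, part I: rates of convergence. \emph{IEEE Trans. Inform. Theory}, 1999.
\bibitem{zsz} Z. Zhang, L. Shi, and D.-X. Zhou. Classification with deep neural networks and logistic loss. arXiv:2307.16792, 2023.
\bibitem{zhou} J. Zhou, P. Wang, Y. Lei, Y. Ying, and D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main} and supporting results}\label{app:main}

\subsection{Technical preliminaries}

The hypotheses of the theorem imply
\begin{equation}\label{eq:basic}
t\eps\ge R^2\ge1,\quad\frac{L^3}{n}\le c\eps,\quad\eps\le M\le V,\quad\sqrt{\frac{t\eps}{m}}\le\tau\le\frac{c}{L^2},\quad\frac Vm\le\eps.
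\end{equation}
For the lower bound on $\tau$, note that the geometric mean of its two terms, with weights $1/4$ and $3/4$, is $\sqrt{t\eps}\,m^{-1/8}$. The last inequality follows from $V/m\le\tau^2V\le\eps^2/M$.

We use three published concentration results. Each holds with probability at least $1-e^{-u}$, for $u\ge1$.
\begin{itemize}
\item \emph{Bernstein's inequality.} A sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, has absolute value at most $C(\sqrt{vu}+bu)$. In particular, an average of $n$ iid variables in $[0,b]$ with mean $q$ is at most $q+C(\sqrt{qbu/n}+bu/n)\le2q+Cbu/n$.

\item \emph{Talagrand's inequality} \cite[Theorem 1.1]{kr}. If $X_k$ are independent centered Euclidean vectors with $\|X_k\|\le b$, and $\sum_k\E\ip{e}{X_k}^2\le v$ for all unit vectors $e$, then
\begin{equation}\label{eq:tal}
\Bigl\|\sum_kX_k\Bigr\|^2\le C\Bigl(\sum_k\E\|X_k\|^2+vu+b^2u^2\Bigr).
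\end{equation}

\item \emph{Smooth losses} \cite[Theorem 1]{sst}. Suppose a nonnegative loss has a $1$-Lipschitz derivative in the prediction. Suppose it is at most $b$ on a class whose Rademacher complexity is at most $\mathfrak R$ on every sample of size $n$. Then every member of the class, with empirical loss $\hat q$, has expected loss at most $\hat q+C(\sqrt{\hat q\,\omega}+\omega)$, where $\omega=\mathfrak R^2\ln^3n+bu/n$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:logistic}]
Since $|\phi''|\le\phi'$, the ratio $\phi'(r+u)/\phi'(r)$ lies in $[e^{-|u|},e^{|u|}]$. Integrating twice gives
\[
e^{-|u|}-1+|u|\le D(r,u)/\phi'(r)\le e^{|u|}-1-|u|.
\]
This proves the first part, and also $D(r,u)\le\phi'(r)u^2$ for $|u|\le1$.

Write $p=p(x)$, $q=\phi(r)$, and $\Lambda=\Lambda_x(r)$. The Kullback--Leibler divergence dominates the squared Hellinger distance, so $|\sqrt p-\sqrt q|\le\sqrt\Lambda$. The quantities $\Lambda$, $|p-q|$, $\sigma^2$, and $\phi'(r)=q(1-q)$ are unchanged under $(p,q)\mapsto(1-p,1-q)$. For the second part we may thus assume $q\le1/2$, and then $\sigma^2\le p\le2q+2\Lambda\le4\phi'(r)+2\Lambda$. Assuming instead $p\le1/2$ gives
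\[
\phi'(r)\le4\sigma^2+2\Lambda,\qquad|q-p|\le\sqrt\Lambda\,(2\sqrt p+\sqrt\Lambda)\le3\sigma\sqrt\Lambda+\Lambda.
\]
The third part follows from $|\Lambda_x(r+u)-\Lambda|\le|q-p||u|+\phi'(r)u^2$.
\end{proof}

We will use the third part in integrated form. Let $\nu$ be a measure with $\int\sigma^2d\nu\le CV$, and suppose $|f-g|\le\lambda\sqrt{M/V}$ holds $\nu$-almost everywhere, with $\lambda\le1$. By Cauchy--Schwarz and $M\le V$,
\begin{equation}\label{eq:perturb}
\Bigl|\int\Lambda_x(g(x))\,d\nu-\int\Lambda_x(f(x))\,d\nu\Bigr|\le C\lambda\Bigl(M+\int\Lambda_x(f(x))\,d\nu\Bigr).
\end{equation}
This applies to any restriction of $\mu_x$. It also applies to the empirical measure: since $\E|\xi_k|=2\E\sigma_k^2\le\bR$, Bernstein's inequality makes it likely that
\begin{equation}\label{eq:variance}
\frac1n\sum_k(|\xi_k|+\sigma_k^2)\le CV.
\end{equation}

The next lemma collects what we need from the initialization. It controls most inputs rather than all of them, which avoids any dependence on $d$.

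\begin{lemma}\label{lem:init}
There is a subset $\cG$ of the unit ball, determined by the initialization, with the following properties.
\begin{enumerate}
\item Every nonzero $x\in\cG$ satisfies $|f_0(x)|\le1$ and $\#\{j:|w_{0,j}^\T x|\le r\|x\|\}\le C(mr+L)$ for all $r>0$.
\item All sample points lie in $\cG$, and $\int_{\cG^c}(1+|f_0|)\,d\mu_x\le n^{-2}$.
\end{enumerate}
Moreover, $J(z_*)\le K+C\eps$.
\end{lemma}

\begin{proof}
Let $U'(v):=U(v)\1[\|U(v)\|\le R\sqrt{m/L}]$, and let $\bar z$ have rows $a_jU'(w_{0,j})^\T/\sqrt m$. Let $\cG$ consist of $0$ and all $x$ which satisfy the counting bound in the first part together with
\[
|f_0(x)|\le C\rho\sqrt L,\qquad|\ip{\Phi_0(x)}{\bar z}-f(x;U)|\le CR\sqrt{L/m}.
\]
By \eqref{eq:basic}, $|f_0|\le1$ on $\cG$.

We claim that each fixed $x\neq0$ lies outside $\cG$ with probability at most $\delta':=(\delta/(40n))^4$. Note that $\ln(1/\delta')\le CL$. Each neuron is counted with probability at most $r$, so the counting bound follows from Bernstein's inequality at $r=2^i/m$ for $0\le i\le\lceil\log_2m\rceil$, and monotonicity in $r$. The variables $a_j(w_{0,j}^\T x)_+$ are symmetric and dominated in absolute value by standard Gaussians, so $f_0(x)$ is $\rho$-subgaussian. Finally, $\ip{\Phi_0(x)}{\bar z}$ is an average of $m$ iid variables bounded by $R\sqrt{m/L}$, with second moment at most $R^2$. Their mean differs from $f(x;U)$ by at most $\int\|U(v)-U'(v)\|\,d\mathcal N(v)\le R\sqrt{L/m}$. Bernstein's inequality proves the claim.

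Since $\rho\le1$, Fubini's theorem and Cauchy--Schwarz give $\E\int_{\cG^c}(1+|f_0|)\,d\mu_x\le2\sqrt{\delta'}$. Both statements in the second part are therefore likely, by a union bound and Markov's inequality respectively.

By Bernstein's inequality it is likely that $\|\bar z\|^2\le CR^2$. As $\Lambda_x(f(x;U))\le2R$, it is also likely that
\[
\hE(U)\le K+C\sqrt{\frac{KtL}{n}\cdot\frac Rt}+\frac{CRL}{n}\le K+C\eps.
\]
On $\cG$, \eqref{eq:basic} and \eqref{eq:width} give $|h_{\bar z}(x)-f(x;U)|\le C\sqrt L\,\tau\le(\eps/M)\sqrt{M/V}$. Hence $\hE(h_{\bar z})\le K+C\eps$ by \eqref{eq:perturb}, and $J(z_*)\le J(\bar z)\le K+C\eps$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $B\ge\sqrt{t\eps}$ be arbitrary, possibly random, and write $\eps_B=B^2/t$. For all $\theta$ and $z$ of norm at most $B$, the function $g:=h^\theta_z-h_z$ satisfies
\[
\sup_{x\in\cG}|g(x)|\le\frac{Cc\,\eps_B}{LM}\sqrt{\frac MV},\qquad\Bigl|\frac1n\sum_k\xi_kg(x_k)\Bigr|\le\frac{Cc\,\eps_B}{L}.
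\]
\end{lemma}

\begin{proof}
Integrating each ReLU along the segment from $0$ to $\theta$ gives
\begin{equation}\label{eq:g}
g(x)=\int_0^1\ip{\Phi_{s\theta}(x)-\Phi_0(x)}{\theta}\,ds+\ip{\Phi_\theta(x)-\Phi_0(x)}{z-\theta}.
\end{equation}
Fix $x\in\cG$ and $r>0$. If the activation of neuron $j$ at $x$ differs between $0$ and $\theta$, then $x\ne0$, and either $|w_{0,j}^\T x|\le r\|x\|$ or row $j$ of $\theta$ has norm above $\rho r$. At most $B^2/(\rho r)^2$ rows are of the second kind. With $r=(B^2/(\rho^2m))^{1/3}$, the fraction of changed activations is therefore at most
\[
\pi_B:=C\bigl((B^2/(\rho^2m))^{1/3}+L/m\bigr).
\]
Thus $\|\Phi_\theta(x)-\Phi_0(x)\|^2\le\pi_B$ throughout the ball, and $|g|\le r_B:=3B\sqrt{\pi_B}$ on $\cG$. Using $B^2\ge t\eps$, then \eqref{eq:basic} and \eqref{eq:width},
\begin{equation}\label{eq:rB}
r_B\le C\sqrt L\,\tau\frac{B^2}{t\eps}\le\frac{Cc\,\eps_B}{L^{3/2}\sqrt{VM}}.
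\end{equation}
This proves the first bound.

For the second, condition on the inputs. By Sauer's lemma, there are at most $(n+1)^{2d}$ vectors $s\in\{0,\pm1\}^n$ of the form $s_k=\1[w^\T x_k\ge0]-\1[w'^\T x_k\ge0]$. For each, let $Q_s:=\sum_k|s_k|(\xi_k^2+\sigma_k^2)$. We use a self-normalized bound, as in \cite{bt}. Since $e^{v-v^2/2}\le1+v+v^2/2$ for all real $v$, for each unit vector $e$ and each $\lambda>0$,
\[
\E\exp\Bigl(\lambda\sum_ks_k\xi_k\ip{e}{x_k}-\lambda^2Q_s/2\Bigr)\le1.
\]
So $\sum_ks_k\xi_k\ip{e}{x_k}\le\lambda Q_s/2+u/\lambda$ with probability at least $1-e^{-u}$. Set $u=CdL$. Take a union bound over $s$, over a $1/2$-net of the unit sphere with at most $5^d$ points, and over $\lambda=\sqrt{u/q}$ with $q=2^i/m\in[1/m,6n]$. Choosing $q$ between $Q_s+1/m$ and twice this value, we find it likely that
\[
\Bigl\|\sum_ks_k\xi_kx_k\Bigr\|^2\le CdL(Q_s+1/m)\qquad\text{for all such }s.
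\]
Apply this to the pattern of changes of each neuron. Each $x_k$ has at most $\pi_Bm$ changes, so by \eqref{eq:variance} the average of $Q_s$ over the neurons is at most $C\pi_BnV$. Also $1/m\le\pi_BnV$. Hence
\[
\sup_{\|\theta\|\le B}\Bigl\|\frac1n\sum_k\xi_k\bigl(\Phi_\theta(x_k)-\Phi_0(x_k)\bigr)\Bigr\|^2\le\frac{C\pi_BVdL}{n}.
\]
By \eqref{eq:g}, $|\frac1n\sum_k\xi_kg(x_k)|\le Cr_B\sqrt{VdL/n}$. By \eqref{eq:variance}, the same quantity is at most $Cr_BV$. Since $\min\{d/n,V\}\le M$, it is at most $Cr_B\sqrt{LVM}$, and \eqref{eq:rB} finishes the proof.
\end{proof}

\subsection{Generalization proofs}

Write $\varphi_k:=\Phi_0(x_k)$ and $\widehat\Sigma:=\frac1n\sum_k\sigma_k^2\,\varphi_k\otimes\varphi_k$. We first transfer the effective dimension to the finite sample and the finite width.

\begin{lemma}\label{lem:dim}
$N_t(\widehat\Sigma)\le Cn\eps$.
\end{lemma}

\begin{proof}
By Ky Fan's principle, $N_t(S)$ is the minimum of $\operatorname{rank}P+t\tr((I-P)S)$ over finite-rank orthogonal projections $P$. Let $\widehat S$ be an average of $r$ iid positive semidefinite operators with mean $S$ and trace at most $b$. Fixing the optimal $P$ for $S$ and applying Bernstein's inequality, it is likely that
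\[
N_t(\widehat S)\le2N_t(S)+CtbL/r.
\]
Apply this first to $\Sigma_n:=\frac1n\sum_k\sigma_k^2\Psi(x_k)\otimes\Psi(x_k)$, with $b=1$ and $r=n$.

Now condition on the inputs. The nonzero eigenvalues of $\widehat\Sigma$ are those of the Gram matrix $(\sigma_k\sigma_l\ip{\varphi_k}{\varphi_l}/n)_{k,l}$. This matrix is an average of $m$ iid positive semidefinite matrices, one per neuron, each with trace at most $\frac1n\sum_k\sigma_k^2\le CV$. Its mean is the corresponding Gram matrix of $\Sigma_n$. A second application and \eqref{eq:basic} give
\[
N_t(\widehat\Sigma)\le4N_t+CtL/n+CtLV/m\le Cn\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Condition on the inputs and the initialization, which fixes $z_*$ and $r_k:=h_{z_*}(x_k)$. Put $v:=z-z_*$ and $u_k:=\ip{\varphi_k}{v}$. Since $\nabla J(z_*)=0$,
\begin{equation}\label{eq:J}
J(z)-J(z_*)=\frac1n\sum_kD(r_k,u_k)+\frac{\|v\|^2}{t}.
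\end{equation}
Let $\mathcal I:=\{k:\sigma_k^2\le8\phi'(r_k)\}$, and set $\zeta_1:=\frac1n\sum_{k\in\mathcal I}\xi_k\varphi_k$ and $\zeta_2:=\frac1n\sum_{k\notin\mathcal I}\xi_k\varphi_k$. We must bound $\ip{\zeta_1+\zeta_2}{v}$.

\paragraph{Points with little curvature.}
For $k\notin\mathcal I$, the second part of Lemma~\ref{lem:logistic} gives $\sigma_k^2\le4\Lambda_{x_k}(r_k)$. Thus $\E\|\zeta_2\|^2\le4J(z_*)/n$. By \eqref{eq:tal} it is likely that $\|\zeta_2\|^2\le C(LJ(z_*)/n+L^2/n^2)$. By Lemma~\ref{lem:init} and \eqref{eq:eps}, this gives $t\|\zeta_2\|^2\le C\eps$, and so
\begin{equation}\label{eq:z2}
\ip{\zeta_2}{v}\le\frac{\kappa\|v\|^2}{2t}+\frac{C\eps}{\kappa}.
\end{equation}

\paragraph{The remaining points.}
Let $S:=\frac1n\sum_{k\in\mathcal I}\sigma_k^2\varphi_k\otimes\varphi_k\preceq\widehat\Sigma$, and define
\[
H:=S+I/t,\qquad b:=H^{-1}\zeta_1,\qquad b_k:=\ip{\varphi_k}{b}.
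\]
The vector $H^{-1/2}\zeta_1$ has covariance $H^{-1/2}SH^{-1/2}/n$, whose operator norm is at most $1/n$ and whose trace is at most $N_t(\widehat\Sigma)/n$. Its summands have norm at most $\sqrt t/n$. By \eqref{eq:tal} it is likely that
\[
\ip{b}{Hb}=\|H^{-1/2}\zeta_1\|^2\le C\Bigl(\frac{N_t(\widehat\Sigma)+L}{n}+\frac{tL^2}{n^2}\Bigr),
\]
which is at most $C\eps$ by Lemma~\ref{lem:dim}.

Each $b_l=\frac1n\sum_{k\in\mathcal I}\xi_k\ip{H^{-1}\varphi_l}{\varphi_k}$ has summands bounded by $t/n$, and variance $\ip{H^{-1}\varphi_l}{SH^{-1}\varphi_l}/n\le t/n$. By Bernstein's inequality and a union bound, it is likely that $\max_l|b_l|\le C\sqrt{tL/n}\le C\sqrt c\le\kappa/24$. Considering $|u_k|\ge1$ and $|u_k|<1$ separately, we get
\[
b_ku_k\le\frac{\kappa}{24}\min\{u_k^2,|u_k|\}+\frac6\kappa b_k^2.
\]
For $k\in\mathcal I$, the first part of Lemma~\ref{lem:logistic} gives $\sigma_k^2\min\{u_k^2,|u_k|\}\le24D(r_k,u_k)$. Therefore
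\[
\ip{\zeta_1}{v}=\ip{Hb}{v}=\frac1n\sum_{k\in\mathcal I}\sigma_k^2b_ku_k+\frac{\ip{b}{v}}{t}\le\frac\kappa n\sum_kD(r_k,u_k)+\frac{\kappa\|v\|^2}{2t}+\frac6\kappa\ip{b}{Hb}.
\]
Add \eqref{eq:z2} and use \eqref{eq:J}. None of the likely events depended on $z$.
\end{proof}

\begin{lemma}\label{lem:gen}
For all $B\ge1$ and all $z$ with $\|z\|\le\min\{B,4n\}$,
\[
\int_{\cG}\Lambda_x(h_z(x))\,d\mu_x\le\hE(h_z)+C\sqrt{\hE(h_z)\frac{B^2L^3}{n}}+C\frac{B^2L^3}{n}.
\]
\end{lemma}

\begin{proof}
Condition on the initialization and fix $B$. The class $\{x\mapsto\ip{\Phi_0(x)}{z}:\|z\|\le B\}$ has Rademacher complexity at most $B/\sqrt n$ on every sample. The loss $r\mapsto\1[x\in\cG]\Lambda_x(f_0(x)+r)$ is nonnegative, has a $1/4$-Lipschitz derivative, and is at most $3B$ on this class. The bound for smooth losses, with a union bound over $B=2^i\in[1,8n]$, makes the claim likely.
\end{proof}

\subsection{Optimization proofs}

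From now on $B$ is the radius in \eqref{eq:B}. Its definition and Lemma~\ref{lem:init} give
\begin{equation}\label{eq:Bfacts}
B\ge2^{12}\sqrt{t\eps},\quad\|z_*\|\le2^{-10}B,\quad\kappa\eps_B=\frac{\|z_*\|^2}{32t}+C_0\eps,\quad\eps_B\le C(K+\eps)\le CM.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
For $\|z\|\le B$, define
\[
\Gamma(z):=\hE(h_z)-\hE(h_{z_*}),\qquad A(z):=\hR(h_z)-\hR(h_{z_*})+\eps_B.
\]
Since $J(z)-J(z_*)\le\Gamma(z)+\eps_B$ and $C_0\eps\le\kappa\eps_B$, identity \eqref{eq:split} and Lemma~\ref{lem:noise} give
\begin{equation}\label{eq:A}
A(z)\ge(1-\kappa)\Gamma(z)+(1-2\kappa)\eps_B.
\end{equation}
The convex function $\Gamma$ has gradient $-2z_*/t$ at $z_*$. So $\Gamma(z)\ge-2\|z_*\|B/t\ge-2^{-9}\eps_B$, and
\begin{equation}\label{eq:Alow}
A(z)\ge(1-2^{-8})\eps_B,\qquad\hE(h_z)\le CM+2A(z).
\end{equation}

\paragraph{Regret inequality.}
Let $\|\theta\|\le B$ and $\|z\|\le B$. Combine \eqref{eq:split}, Lemma~\ref{lem:lin}, and \eqref{eq:perturb} with $\lambda=Cc\,\eps_B/(LM)\le1$. By \eqref{eq:Bfacts} and \eqref{eq:Alow},
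\begin{equation}\label{eq:swap}
|\hR(h_z^\theta)-\hR(h_z)|\le\frac{Cc\,\eps_B}{LM}\bigl(M+A(z)\bigr)\le\frac{Cc}{L}A(z)\le\omega A(z),\qquad\text{where }\omega:=\frac{\kappa}{20L}.
\end{equation}
The function $F_i(z):=\hR(h_z^{\theta_i})$ is convex with a $1/4$-Lipschitz gradient. The update is exactly $\theta_{i+1}=\theta_i-4g_i$, where $g_i:=\nabla F_i(\theta_i)$ has norm at most $1$. Smoothness gives $2\|g_i\|^2\le F_i(\theta_i)-F_i(\theta_{i+1})$. Together with convexity,
\[
\|\theta_{i+1}-z\|^2-\|\theta_i-z\|^2=8\ip{g_i}{z-\theta_i}+16\|g_i\|^2\le8\bigl(F_i(z)-F_i(\theta_{i+1})\bigr).
\]
If $\theta_i$, $\theta_{i+1}$, and $z$ have norm at most $B$, then \eqref{eq:swap} turns this into
\begin{equation}\label{eq:regret}
\|\theta_{i+1}-z\|^2-\|\theta_i-z\|^2\le8\bigl((1+\omega)A(z)-(1-\omega)A(\theta_{i+1})\bigr).
\end{equation}

\paragraph{Norm of the iterates.}
Suppose $s<t$ and $\|\theta_i\|\le B/2$ for all $i\le s$. Then $\|\theta_{s+1}\|\le B/2+4\le B$, so \eqref{eq:regret} applies with $z=z_*$ for all $i\le s$. As $A(z_*)=\eps_B$, its right side is at most $8(2\omega+2^{-8})\eps_B\le\eps_B/16$ by \eqref{eq:Alow}. Summing gives $\|\theta_{s+1}-z_*\|^2\le\|z_*\|^2+B^2/16$. Hence $\|\theta_{s+1}\|\le2\|z_*\|+B/4\le B/2$, which completes the induction.

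\paragraph{The last iterate.}
Let $S_k:=\frac1k\sum_{i=t-k+1}^tA(\theta_i)$. Summing \eqref{eq:regret} over $i<t$ with $z=z_*$ gives
\[
(1-\omega)S_t\le(1+\omega)\eps_B+\|z_*\|^2/(8t).
\]
For $1\le k<t$, summing over $t-k\le i<t$ with $z=\theta_{t-k}$ gives $A(\theta_{t-k})\ge(1-2\omega)S_k$. Therefore
\[
S_{k+1}=\frac{kS_k+A(\theta_{t-k})}{k+1}\ge\Bigl(1-\frac{2\omega}{k+1}\Bigr)S_k,
\]
and so $S_t\ge(1-2\omega\ln t)S_1\ge(1-\kappa/10)A(\theta_t)$. If $\hR(W_s)\le\hR(W_t)$, then \eqref{eq:swap} and $h_\theta^\theta=f_\theta$ give $(1-\omega)A(\theta_s)\le(1+\omega)A(\theta_t)$. Combining these bounds,
\[
A(\theta_s)\le\Bigl(1+\frac\kappa2\Bigr)\Bigl(\eps_B+\frac{\|z_*\|^2}{8t}\Bigr)\le(1+\kappa)\eps_B+\frac{\|z_*\|^2}{8t}.
\]
By \eqref{eq:A}, $\Gamma(\theta_s)\le\|z_*\|^2/(4t)+6\kappa\eps_B$.
\end{proof}

\subsection{Approximation proofs}

Here the inputs are $\tilde x:=(x,1)/\sqrt2$, and $C'$ denotes constants depending only on $(d,\beta,H)$. The link between this kernel and Sobolev smoothness is well known \cite{bm}, as are ridge representations like the one below \cite{jtx,ongie}. We include a proof of the form we need.

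\begin{lemma}\label{lem:apx}
In the setting of Corollary~\ref{cor:minimax}, let $h\in(0,1]$. Then $N_t\le C'(h^{-d}+th)$, and some $U$ satisfies $\cE(U)\le C'h^{2\beta}$ and $\|U\|^2\le C'h^{2\beta-d-1}$.
\end{lemma}

\begin{proof}
A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Since $\|\tilde x\|\ge1/\sqrt2$, it follows that $\|\Psi(\tilde x)-\Psi(\tilde x')\|^2\le C\|x-x'\|$. Let $P$ project onto the span of the features of an $h$-net of the unit ball. Then $\operatorname{rank}P\le C'h^{-d}$ and $\tr((I-P)\Sigma)\le Ch$. The variational formula in the proof of Lemma~\ref{lem:dim} gives the bound on $N_t$.

Next we show that every real Schwartz function $g$ agrees on the unit ball with $f(\tilde x;U)$ for some $U$ with
\begin{equation}\label{eq:sobolev}
\|U\|^2\le C'\|g\|_*^2,\qquad\text{where }\|g\|_*^2:=\int(1+\|\zeta\|)^{d+1}|\hat g(\zeta)|^2\,d\zeta.
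\end{equation}
Fourier inversion in polar coordinates gives $g(x)=\int_{S^{d-1}}g_\omega(\omega^\T x)\,d\omega$, where
\[
g_\omega(b):=\operatorname{Re}\ (2\pi)^{-d}\int_0^\infty\hat g(r\omega)e^{irb}r^{d-1}\,dr.
\]
By Plancherel's theorem, $\int(\|g_\omega\|_{L_2}^2+\|g_\omega'\|_{L_2}^2)\,d\omega\le C'\|g\|_*^2$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. For $\|x\|\le1$,
\[
g(x)=\int_{S^{d-1}}\int_{-2}^2(\chi g_\omega)'(b)\,\1[\omega^\T x\ge b]\,db\,d\omega.
\]
For a Gaussian $v=(v',v'')\in\R^d\times\R$, set $(\omega,b):=(v',-v'')/\|v'\|$. Then $v^\T\tilde x\ge0$ exactly when $\omega^\T x\ge b$. The direction $\omega$ is uniform and $b$ is an independent rescaled Student variable, so their density $q$ is bounded below on $|b|\le2$. Thus $U(v):=\sqrt2\,e_{d+1}(\chi g_\omega)'(b)/q(\omega,b)$ represents $g$ and satisfies \eqref{eq:sobolev}.

After multiplying by a smooth cutoff, we may assume that $\bar f$ is supported in the ball of radius $2$. Let $\psi$ be a real Schwartz function whose Fourier transform is $1$ on the unit ball and vanishes outside radius $2$. Let $g_h:=\bar f*(h^{-d}\psi(\cdot/h))$, a Schwartz function. As a function of $x$, the Taylor remainder of $\bar f(x-u)$ around $x$ is bounded by $C'\|u\|^\beta$ and supported on a set of volume at most $C'$. Since $\psi$ has integral one and vanishing higher moments,
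\[
\|g_h-\bar f\|_\infty+\|g_h-\bar f\|_{L_2}\le C'h^\beta.
\]
The Fourier transform of $g_h-g_{2h}$ is supported in radius $2/h$, so $\|g_h-g_{2h}\|_*\le C'h^{\beta-(d+1)/2}$ for $h\le1/2$. Also $\|g_h\|_*\le C'$ for $h\in[1/2,1]$. As $\beta<(d+1)/2$, summing over dyadic scales gives $\|g_h\|_*\le C'h^{\beta-(d+1)/2}$. Let $U$ represent $g_h$. Then $\cE(U)\le\|g_h-\bar f\|_\infty^2/8$, because $\Lambda_x''\le1/4$.
\end{proof}

\subsection{Proofs of main results: Theorem~\ref{thm:main} and Corollary~\ref{cor:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta=\theta_s$, where $s\le t$ and $\hR(W_s)\le\hR(W_t)$. By Lemma~\ref{lem:gd}, Lemma~\ref{lem:init}, and \eqref{eq:Bfacts}, we have $\|\theta\|\le B$ and $\hE(h_\theta)\le C(K+\eps)$. Also $\|\theta\|\le4t\le4n$. Since $B^2L^3/n=\eps_B\cdot tL^3/n\le c\,\eps_B$, Lemma~\ref{lem:gen}, the AM--GM inequality, and \eqref{eq:eps} give
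\[
\int_\cG\Lambda_x(h_\theta(x))\,d\mu_x\le\hE(h_\theta)+\kappa\eps_B+C(K+\eps)\frac{tL^3}{n}\le\hE(h_\theta)+\kappa\eps_B+C\eps.
\]
The right side is at most $CM$. By Lemma~\ref{lem:lin} with $z=\theta$ and by \eqref{eq:perturb}, replacing $h_\theta$ with $f_\theta$ changes the integral by at most $Cc\,\eps_B\le\kappa\eps_B$. Outside $\cG$ we have $\Lambda_x(f_\theta(x))\le1+|f_0(x)|+4n$, so by Lemma~\ref{lem:init} that region contributes at most $5/n\le5\eps$. Altogether, by Lemma~\ref{lem:gd} and \eqref{eq:Bfacts},
\[
\cE(W_s)\le\hE(h_{z_*})+\frac{\|z_*\|^2}{4t}+8\kappa\eps_B+C\eps\le\hE(h_{z_*})+\frac{\|z_*\|^2}{2t}+C\eps\le J(z_*)+C\eps.
\]
Lemma~\ref{lem:init} bounds this by $K+C\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Let $h:=n^{-1/(2\beta+d)}$ and $\delta:=1/n$, so that $t=\lceil h^{-d-1}\rceil$ and $L\le C'\ln n$. Since $\beta>1/2$, we have $tL^3/n\le2h^{2\beta-1}L^3\to0$. For the reference model of Lemma~\ref{lem:apx}, each of $K$, $R^2/t$, and $N_t/n$ is at most $C'h^{2\beta}$. So \eqref{eq:eps} holds with $\eps$ a suitable constant multiple of $h^{2\beta}$, and then $V\le C'$ and $M\le C'\eps$. Finally,
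\[
\tau\le\frac{h^\beta}{\ln^3n}+\frac{\eps^{2/3}}{(h^{2\beta}\ln^{18}n)^{1/6}}\le\frac{C'\sqrt\eps}{\ln^3n}.
\]
Thus \eqref{eq:width} holds for large $n$, and Theorem~\ref{thm:main} gives $\cE(W_t)\le C'h^{2\beta}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lb}}

Notation in this appendix is local. As before, $C$ does not depend on $c$, which is chosen last. \emph{With high probability} means with probability tending to one as $c\to0$, uniformly in the other parameters.

Fix any signs $a_j$, let $g_j$ be iid standard Gaussians, and set $Z:=m^{-1/2}\sum_ja_j((g_j)_+-\E(g_j)_+)$. This variable is centered, has variance $\frac12-\frac1{2\pi}$, and has fourth moment at most $C$. By H\"older's inequality, $\E Z_+=\frac12\E|Z|$ is bounded below. The Paley--Zygmund inequality then gives an absolute constant $c_1\in(0,1/4]$ with $\Pr[Z\ge c_1]\ge c_1$. Define
\[
\chi:=\sqrt{1000\eps/c_1},\quad d_0:=\lceil\chi^2n\rceil,\quad\gamma:=40\sqrt\eps,\quad s:=32\gamma^2/R^2,\quad T:=\sqrt c\,R^4\eps^{-3/2}.
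\]
For small $c$, we have $\chi,\gamma,s\le1$ and $d:=d_0+2\le\eps n/c$. Both $d_0$ and $n/d_0$ tend to infinity as $c\to0$.

\paragraph{The distribution.}
Put mass $1/6$ on each of the three points $q_\iota:=(e_1+\iota se_2)/\sqrt2$, for $\iota\in\{-1,0,1\}$. Put mass $1/(2d_0)$ on each of $e_3,\dots,e_d$. The log-odds are $\gamma$ at $q_0$ and zero elsewhere.

The wedges $A:=\{v:0\le v_1<sv_2\}$ and $A':=\{v:-sv_2\le v_1<0\}$ each have Gaussian measure $\varpi=\arctan(s)/(2\pi)\ge s/8$. Among the three points, a vector in $A$ is active exactly on $q_0$ and $q_1$, and a vector in $A'$ only on $q_1$. Hence $U:=(\sqrt2\gamma/\varpi)(\1_A-\1_{A'})e_1$ reproduces the log-odds on the whole support, and $\|U\|^2=4\gamma^2/\varpi\le R^2$. This proves the first part of the proposition.

For the dynamics, let $\alpha:=\rho\sqrt m$, $v_j:=\alpha w_j$, and $\eta':=\eta\rho^2\le4$. The predictor at time $i$ is $f_i(x)=\frac1m\sum_ja_j(v_j^\T x)_+$, and one step of gradient descent is
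\[
v_j\ \leftarrow\ v_j+\frac{\eta'a_j}{n}\sum_k\bigl(\1[y_k=1]-\phi(f_i(x_k))\bigr)\1[v_j^\T x_k\ge0]\,x_k.
\]
The first two coordinates evolve using only the examples at the points $q_\iota$. Each coordinate $l\ge3$ evolves using only the examples at $e_l$.

\begin{lemma}\label{lem:orth}
With high probability, $\cE(W_i)>\eps$ holds for all $i\ge0$ if $\rho\ge\chi/c_1$, and for all $i$ with $\eta'i\ge200d_0/c_1$ if $\rho<\chi/c_1$.
\end{lemma}

\begin{proof}
Let $n_l$ be the number of examples at $e_l$, and let $\hat p_l$ be the fraction of them labeled $1$. Call $l$ \emph{typical} if $n/(4d_0)\le n_l\le n/d_0$. By the inequalities of Chebyshev and Markov, at least $d_0/2$ indices are typical with high probability. Condition on such inputs and on the signs. Negating all signs and labels negates the predictions at the points $e_l$, where labels are symmetric, so we may assume $\sum_ja_j\ge0$.

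Let $\Delta_i:=\eta'(n_l/n)(\hat p_l-\phi(f_i(e_l)))$. In step $i$, each term $a_j(v_{j,l})_+$ changes by an amount between $0$ and $\Delta_i$. Thus
\[
f_{i+1}(e_l)=f_i(e_l)+\vartheta_i\Delta_i\qquad\text{for some }\vartheta_i\in[0,1].
\]
As $\phi$ is $1/4$-Lipschitz and $\eta'\le4$, the sequence $\phi(f_i(e_l))$ moves monotonically toward $\hat p_l$ and never crosses it.

For typical $l$ and small $c$, the central limit theorem shows that with probability at least $1/10$,
\begin{equation}\label{eq:phat}
\hat p_l\ge\frac12+\frac1{2\sqrt{n_l}}\ge\frac12+\frac\chi2\ge\phi(\chi)+\frac\chi4.
\end{equation}
On this event, once $f_i(e_l)\ge\chi$ holds, it holds forever. We now consider the initial weights in coordinate $l$, which are independent of the labels.

If $\rho\ge\chi/c_1$, then $f_0(e_l)\ge c_1\rho\ge\chi$ with probability at least $c_1$.

Suppose $\rho<\chi/c_1$. With probability at least $1/2$, at least $m/4$ neurons have $a_j=1$ and $v_{j,l}\ge0$ initially. By Chebyshev's inequality, $f_0(e_l)\ge-2\rho$ with probability at least $7/8$. Both hold with probability at least $3/8\ge c_1$. Assume both, and \eqref{eq:phat}. While $f_i(e_l)<\chi$ we have $\Delta_i>0$, so those neurons stay active, $\vartheta_i\ge1/4$, and each step increases $f_i(e_l)$ by at least $\eta'\chi/(64d_0)$. The distance to cover is at most $3\chi/c_1$. Hence $f_i(e_l)\ge\chi$ once $\eta'i\ge200d_0/c_1$.

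In either case, each typical $l$ independently has probability at least $c_1/10$ of satisfying $f_i(e_l)\ge\chi$ at all the stated times. With high probability, at least $c_1d_0/40$ indices do. By the first part of Lemma~\ref{lem:logistic}, each contributes at least $\chi^2/(24d_0)$ to the excess risk. The total is at least $c_1\chi^2/960>\eps$.
\end{proof}

\begin{lemma}\label{lem:bump}
If $\rho<\chi/c_1$ and $m\le cR^8/\eps^4$, then with high probability $\cE(W_i)>\eps$ for all $i$ with $\eta'i\le T$.
\end{lemma}

\begin{proof}
All times in this proof satisfy $\eta'i\le T$. The hypotheses give $\alpha\le CT$, and hence
\begin{equation}\label{eq:small}
s+s^2T+s^2\alpha\le C\sqrt c\,\gamma.
\end{equation}
Let $\partial^2f:=f(q_1)+f(q_{-1})-2f(q_0)$, which equals $-2\gamma$ for the true log-odds. It suffices to show that $|\partial^2f_i|\le\gamma$. Indeed, $f_i$ then errs by at least $\gamma/4$ at one of the three points, and Lemma~\ref{lem:logistic} gives $\cE(W_i)\ge\phi'(1)\gamma^2/288>\eps$.

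Let $(X_j^i,Y_j^i)$ be the first two coordinates of $v_j$ at time $i$. Initially they are independent centered Gaussians of variance $\alpha^2$. A step changes $X_j$ by at most $3$ and $Y_j$ by at most $\eta's$. Therefore
\[
s|Y_j^i|\le b_j:=s|Y_j^0|+s^2T.
\]
Neuron $j$ contributes $a_j(s|Y_j^i|-|X_j^i|)_+/(\sqrt2m)$ to $\partial^2f_i$. This has absolute value at most $b_j/m$, and vanishes if $|X_j^i|>b_j$.

If $\alpha\le c^{-1/4}$, then $\E b_j\le s\alpha+s^2T\le Cc^{1/4}\gamma$, and Markov's inequality finishes the proof. So assume $\alpha>c^{-1/4}$. As $\rho\le C\sqrt c$, the width $m=\alpha^2/\rho^2$ then tends to infinity as $c\to0$.

\paragraph{Few neurons start near the three points.}
Call neuron $j$ \emph{near} if $|X_j^0|\le b_j+30$, and \emph{far} otherwise. Given $Y_j^0$, it is near with probability at most $(b_j+30)/\alpha$. Define
\[
Z_1:=\frac1m\sum_{j\text{ near}}(2b_j+90),\qquad Z_2:=\frac1m\sum_{j\text{ near}}b_j.
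\]
By \eqref{eq:small}, $s^2T\le1$, and
\[
\E Z_1\le C(s^2\alpha+1/\alpha)\le Cc^{1/4},\qquad\E Z_2\le s^2T+s^2\alpha+31s\le C\sqrt c\,\gamma.
\]
So the following all hold with high probability:
\begin{itemize}
\item $Z_1\le1$, $Z_2\le\gamma$, and $\max_\iota|f_0(q_\iota)|\le1$;
\item at least $m/3$ neurons are far and have $X_j^0>0$;
\item among the examples at the three points, the fraction labeled $1$ lies in $[1/4,3/4]$.
\end{itemize}

\paragraph{Far neurons stay away.}
Define $u_0:=0$ and
\[
u_{i+1}:=u_i+\frac{\eta'}{\sqrt2\,n}\sum_{k:\,x_k\in\{q_{-1},q_0,q_1\}}\bigl(\1[y_k=1]-\phi(f_i(x_k))\bigr),
\]
so that $|u_{i+1}-u_i|\le3$. If $X_j^i>b_j$, then neuron $j$ is active on all three points and $X_j^{i+1}=X_j^i+a_j(u_{i+1}-u_i)$. If $X_j^i<-b_j$, it is active on none of them, and its first two coordinates do not move.

We prove by induction that $|u_i|\le30$. Suppose this holds up to time $i$. Then every far neuron with $X_j^0>0$ has $X_j^i=X_j^0+a_ju_i>b_j$, and every other far neuron has $X_j^i=X_j^0<-b_j$.

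Every near neuron has $X_j^i\le b_j+90$. To see this, suppose $X_j^i>b_j$, and let $i_0$ be the first time of its current stay above $b_j$. Then $X_j^{i_0}\le b_j+30$ and $X_j^i=X_j^{i_0}+a_j(u_i-u_{i_0})$. It follows that for a near neuron, $(v_j^\T q_\iota)_+$ lies in $[0,2b_j+90]$ at both time $0$ and time $i$.

Let $\vartheta\ge1/5$ be the number of far neurons with $X_j^0>0$, divided by $\sqrt2m$. Summing over the neurons, for each $\iota$,
\[
|f_i(q_\iota)-\vartheta u_i|\le|f_0(q_\iota)|+s^2T+Z_1\le3.
\]
If $u_i>27$, all three predictions exceed $2$. Since $\phi(2)>3/4$, this forces $u_{i+1}\le u_i$. Likewise $u_i<-27$ forces $u_{i+1}\ge u_i$. In every case $|u_{i+1}|\le30$, which completes the induction.

Far neurons therefore never contribute to $\partial^2f_i$, and $|\partial^2f_i|\le Z_2\le\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
The first part was shown above. If $\rho\ge\chi/c_1$, then Lemma~\ref{lem:orth} covers all iterates. Otherwise Lemma~\ref{lem:bump} covers those with $\eta'i\le T$, which for small $c$ include all $i\le cR^4\eps^{-3/2}$. If moreover $n\le cR^4\eps^{-5/2}$, then $200d_0/c_1\le C\eps n\le C\sqrt c\,T\le T$, so Lemma~\ref{lem:orth} covers the remaining iterates. Finally, choose $c$ so small that the total failure probability is at most $1/10$.
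\end{proof}

\end{document}
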